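# POLYNOMIAL PLANNING HORIZONS FOR RANDOMLY PERTURBED, BOUNDED INFINITE HORIZON LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers stationary infinite horizon linear programs with $m$ inequality constraints and $n$ activities per period. The data, scaled to $[-1,1]$, receive one Gaussian perturbation of size $\sigma$, the same in every period. Outside an event of probability $\delta$, the following holds whenever the perturbed problem is feasible and meets a standard boundedness condition. Grinold's $T$ period approximation has error at most $H\exp(-T/H)$ for all discount factors at once, where $H$ is polynomial in $m+n$, $1/\sigma$ and $1/\delta$. If the discount factor is at least $1-1/H$, one linear program with $H$ periods solves the infinite problem exactly. Without discounting, the optimal value for any finite number of periods is obtained to within $\varepsilon$ from about $H\log(H/\varepsilon)$ periods.

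## 0. INTRODUCTION

This paper asks how many periods a long range linear planning model must contain. Grinold [5] showed that a suitable $T$ period linear program converges to the infinite problem, but gave no rate. An estimate that relies on the discount factor $\alpha$ to make the future small needs at least $1/(1-\alpha)$ periods. It is shown here that, after a small random perturbation of the data, the horizon needed does not depend on $\alpha$ and is polynomial in the size of one period.

For feasible problems with a bounded technology (assumption III below), three conclusions hold with high probability:

1. Grinold's approximation converges geometrically, at a polynomial rate that is uniform over $0<\alpha<1$.
2. For $\alpha$ polynomially close to one, every optimal program enters the equilibrium basis after polynomially many periods and stays there. An explicit finite linear program is then exact.
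3. The cost of approximating the value of the undiscounted $T$ period problem does not grow with $T$.

The second conclusion also holds for technologies that permit growth, under assumptions I and II. Two issues raised in [5] are thereby settled for these problems. The dual prices are bounded in current value, and the equilibrium does help in solving the discounted problem.

Let $A$ and $K$ be $m\times n$ matrices, $b$ and $s$ column $m$ vectors, and $p$ a row $n$ vector. A *program* is a sequence of decisions $x_t\ge0$ and slacks $w_t\ge0$ with

$$Ax_0+w_0=s,\qquad Ax_t+w_t=b+Kx_{t-1}\quad(t\ge1).\tag{1}$$

It is *$\alpha$-convergent* if $\sum\alpha^t\|x_t\|<\infty$. As in section 3 of [5], the problem is

$$V=\sup\Big\{\sum_0^\infty\alpha^tpx_t:\ \{x_t\}\text{ an }\alpha\text{-convergent program}\Big\}.\tag{2}$$

For $T\ge1$, Grinold's approximation keeps the first $T$ constraints and aggregates the rest:

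$$\begin{aligned}V^T=\max\ &\sum_0^T\alpha^tpx_t\\ \text{subject to }\ &(1)\text{ for }t<T,\\ &(A-\alpha K)x_T+w_T=\frac b{1-\alpha}+Kx_{T-1},\quad x_T,w_T\ge0.\end{aligned}\tag{3}$$

An $\alpha$-convergent program gives a feasible solution of (3) with the same value when its tail is replaced by its discounted sum. Thus $V^T\ge V$.

Section one states the assumptions. Section two shows that the equilibrium is well conditioned. Section three describes the optimal programs and gives the exact finite problem. Section four bounds $V^T-V$. Section five treats the undiscounted problem and shows that the horizon must grow with $1/\sigma$. Two probability lemmas are in the appendix.

Equilibrium solutions are studied by Hansen and Koopmans [7]. Exact finite problems were obtained for special structures by Grinold and Hopkins [6], and by Evers [4] under conditions on the equilibrium. The value loss method is described by McKenzie [9], and the Lyapunov function of section three is that of Cass and Shell [2] and Rockafellar [11]. Combining a visit to the equilibrium with local stability follows Scheinkman [13]. For a given well behaved equilibrium, the qualitative content of theorems 1 and 2 belongs to this tradition. Such behavior cannot be taken for granted, since optimal programs may be chaotic [10]. More recent decay estimates [8], [14] assume strong convexity or uniform regularity of the solution. What is new here is that no curvature, nondegeneracy or spectral condition is assumed, and that all bounds are polynomial and uniform in $\alpha$.

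The perturbation model is that of Spielman and Teng [15]. Nondegeneracy estimates for one static linear program appear in [3] and [16]; short proofs of those needed are included. They cannot be applied to (3), where the same random numbers recur in every period. The observation that overcomes this is that $A-K$ and $A+K$ are independent. The first, with $b$ and $p$, selects the equilibrium basis. The second then keeps the roots of that basis away from the unit circle.

The norm of a vector or matrix is the sum of the absolute values of its entries, $e$ is a vector of ones, and $k=m+n$. Write

$$y_t=(x_t,w_t),\qquad \mathbf A=(A,I),\qquad\mathbf K=(K,0),\qquad\mathbf p=(p,0).$$

Equations are numbered by section, and (0:3) means equation (3) of section zero.

## 1. ASSUMPTIONS

Each entry of $A,K,b,p,s$ is an arbitrary number in $[-1,1]$ plus an independent normal variable with mean zero and standard deviation $\sigma\in(0,1]$. The slack columns are not perturbed. Fix $\delta\in(0,1)$ and $R\ge1$. The following conditions refer to the perturbed data.

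**I:** There is a program with $\|x_t\|\le R$ for all $t$.

**II:** There is a $u\ge0$ with $u(A-\alpha K)>p$.

**III:** There is a program, and there is a $q\ge0$ with $qA>0$ and $q(A-K)>0$.

Assumption I holds if $b,s\ge0$. Assumption II is the case $\lambda=\alpha$ of assumption II in [5]. The inequalities in III hold, for example, if every activity uses labor and labor cannot be stored. They imply II for every $\alpha$, and they make all programs bounded. For results under III one may take $R=1$.

A *constant* is a nonrandom number between $2$ and $(kR/\sigma\delta)^c$, where the exponent $c$ is absolute. The letter $C$ denotes constants and may change from line to line. Constants never depend on $\alpha$, on $T$, or on the unperturbed data. Put

$$M=1+\frac{5k}{\sqrt\delta},\qquad\eta=\frac{\sigma\delta}{20k^2},\qquad R_1=\max\Big(R,\frac{M^2}{\eta^2}\Big),\qquad\alpha_*=1-\frac\eta{2M}.$$

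**Proposition 1:**

Outside an event of probability $4\delta/10$, all entries of the data are at most $M$ in absolute value, and the following statements hold.

(i) Under III, one can take $\|q\|=1$, $qA\ge\eta e$ and $q(A-K)\ge\eta e$. Moreover $\|x_t\|\le R_1$ whenever the first $t+1$ constraints of (0:1) hold.

(ii) Under I or III, there is a program with $\|\hat x_t\|\le R_1$ and $\hat w_t\ge\eta e$ for all $t$.

(iii) If II holds for some $\alpha\in[\alpha_*,1)$, there is a $u^o\ge0$ with $\|u^o\|\le C$ and $u^o(A-\lambda K)-p\ge e/C$ for all $\lambda\in[\alpha_*,1]$. Under III this holds for all $\lambda\in[0,1]$.

**Proof:**

There are at most $2k^2$ entries, so Chebyshev's inequality bounds them by $M$ except with probability $\delta/10$.

Lemma 1 is now used three times. Each time the data are shifted by a vector of norm at most $2k^2\eta$, in a direction that makes a certain property harder to satisfy. Except with probability $\delta/10$, data that have the property keep it after the shift.

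For (i), subtract $\eta$ from each entry of $A$ and add $\eta$ to each entry of $K$. The property is the existence of $q$. A normalized $q$ for the shifted data has the stated margins. Since $qA\le Me$, it follows that $qK\le(1-\eta/M)qA$. Hence

$$qAx_t\le M+(1-\eta/M)\,qAx_{t-1},\qquad qAx_0\le M.$$

This gives $qAx_t\le M^2/\eta$ and $\|x_t\|\le R_1$.

For (ii), subtract $\eta e$ from $b$ and $s$. The property is the existence of a program bounded by $R_1$, which defines a closed set of data.

For (iii), shift $A$ and $K$ as in (i), and add $\eta e$ to $p$. The property is that II holds for some $\alpha\in[\alpha_*,1)$. This gives such an $\alpha$ and a $u\ge0$ with $u(A-\alpha K)-p\ge\eta(1+\|u\|)e$. Dividing by $1+\|u\|$,

$$f(A-\alpha K)-f_0p\ge\eta e,\qquad f\ge0,\quad\|f\|\le1,\quad0<f_0\le1.$$

Replacing $\alpha$ by $\lambda\in[\alpha_*,1]$ costs at most $\eta/2$ in each component. Replacing $f_0$ by $f_1=\max(f_0,\eta/4M)$ costs at most $\eta/4$. Take $u^o=f/f_1$. Under III take $u^o=(2M/\eta)q$ instead. ||

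Call the data *regular* if III holds, or if I holds and II holds for some $\alpha\in[\alpha_*,1)$.

## 2. EQUILIBRIUM SOLUTIONS

This section examines the static problem

$$\text{maximize }\mathbf py\quad\text{subject to}\quad(\mathbf A-\mathbf K)y=b,\quad y\ge0.\tag{1}$$

For a basis $B$ of (1), let $N$ be the set of remaining columns, and let $Q(\lambda)=\mathbf A_B-\lambda\mathbf K_B$.

**Proposition 2:**

Outside a further event of probability $3\delta/10$, regular data have these properties.

(i) Problem (1) has a unique optimal basis $B$. Its basic variables and nonbasic reduced costs are at least $1/C$, and $\mathbf A_B$ is nonsingular.

(ii) For some $\rho_0=1-1/C$, one has $\|Q(\lambda)^{-1}\|\le C$ for all complex $\lambda$ with $\rho_0\le|\lambda|\le1/\rho_0$.

**Proof:**

Put $D=A-K$. For a price vector $u$, let $v=u(D,I)-\mathbf p$ be the reduced costs.

*Step 1: size of the solution.* A limit point $x^o$ of the time averages of $\hat x_t$ has $\|x^o\|\le R_1$ and $b-Dx^o\ge\eta e$. Together with $u^o$, this shows that (1) and its dual are feasible. Optimal solutions $x,u$ satisfy

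$$(u^oD-p)x+u(b-Dx^o)\le u^ob-px^o.$$

Thus $\|x\|+\|u\|\le R_2$ for a constant $R_2$.

*Step 2: margins.* Almost surely all square submatrices of $D$ and of $A$ are nonsingular. In each basis, every basic variable and nonbasic reduced cost is then a nonzero linear form in $b$ or in $p$, and is almost surely nonzero. So an optimal basis, when one exists, is unique and nondegenerate.

Fix $p$, and fix $D$ with entries at most $2M$. Let $a_j$ be column $j$ of $(D,I)$. Let $y_j(b)$ be the optimal value of variable $j$, taken as zero if there is no optimum. If $y_j(b-\mu a_j)>0$ with $\mu>0$, the same basis is optimal for $b$, and $y_j(b)>\mu$. By lemma 1,

$$P\{0<y_j(b)\le\mu\}\le P\{y_j(b)>0\}-P\{y_j(b-\mu a_j)>0\}\le\mu\|a_j\|/\sigma.$$

The same argument applies to the dual problem, whose right hand side is $p$. A choice $\mu=1/C$ proves (i) except with probability $\delta/10$.

*Step 3: the inverse at $\lambda=1$.* Let $\mathcal J$ be the set of basic activities and $\mathcal I$ the set of rows with nonbasic slack. Let $g$ be entry $(j,i)$ of $D_{\mathcal{IJ}}^{-1}$, taken as zero if it is not defined.

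Fix all data except $(b_i,p_j)$. On the open set where a given basis is optimal and nondegenerate, the map $(b_i,p_j)\mapsto(x_j,u_i)$ is affine with determinant $g^2$.

This map is one to one on the union of those sets that have $g\ne0$. To see this, note that optimal pairs for $(b,p)$ and $(b',p')$ satisfy

$$vy'+v'y=(u-u')(b'-b)+(p-p')(x-x').$$

If $x_j=x_j'$ and $u_i=u_i'$, the right side is zero. Nondegeneracy then forces the two bases to agree, and $g\ne0$ gives $(b_i,p_j)=(b_i',p_j')$.

A change of variables now yields

$$\iint g^2\,\mathbf 1\{x_j,u_i\le R_2\}\,db_i\,dp_j\le R_2^2.$$

The density of $(b_i,p_j)$ is at most $1/\sigma^2$. By Chebyshev's inequality and step 1, regular data have $\|D_{\mathcal{IJ}}^{-1}\|\le C$ except with probability $\delta/10$.

*Step 4: the unit circle.* The matrix $S=A+K$ has independent normal entries and is independent of $(D,b,p)$. Condition on $(D,b,p)$; this fixes $\mathcal I$ and $\mathcal J$. For $|\lambda|=1$ and $\lambda\neq1$,

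$$(A-\lambda K)_{\mathcal{IJ}}=\frac{1-\lambda}2\,(S_{\mathcal{IJ}}+\zeta D_{\mathcal{IJ}}),\qquad\zeta=\frac{1+\lambda}{1-\lambda},$$

and $\zeta$ is purely imaginary.

For $|\lambda-1|\le1/C$, step 3 and the Neumann series bound the inverse of the left side. On the rest of the circle $|\zeta|\le2C$, and lemma 2 bounds the inverse by a constant except with probability $\delta/10$.

The matrix $Q(\lambda)$ is block triangular, with this block and an identity on its diagonal. Hence $\|Q(\lambda)^{-1}\|\le C$ on the unit circle. The Neumann series extends the bound to an annulus. ||

**The exceptional events of propositions 1 and 2 are excluded from now on.** Their union has probability less than $\delta$, and it does not depend on $\alpha$ or $T$.

Let $\rho=\sqrt{\rho_0}$. A threshold $\alpha_0=1-1/C$, with $\alpha_0\ge\max(\alpha_*,\sqrt\rho)$, will be subject to two further requirements. The constants in those requirements do not depend on $\alpha_0$. For regular data and $\alpha_0\le\alpha\le1$, define

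$$\bar y_B=Q(1)^{-1}b,\qquad\bar y_N=0,\qquad\bar u=\mathbf p_BQ(\alpha)^{-1},\qquad\bar v=\bar u(\mathbf A-\alpha\mathbf K)-\mathbf p,$$

and write $\bar y=(\bar x,\bar w)$. These vectors have norm at most $C$. The vector $\bar v$ differs from its value at $\alpha=1$ by at most $C(1-\alpha)$. The first requirement is that $\alpha_0$ be close enough to one that

$$\bar y_B\ge e/C,\qquad\bar v_B=0,\qquad\bar v_N\ge e/C.\tag{2}$$

For $\alpha<1$, multiply constraint $t$ of (0:1) by $\alpha^t\bar u$ and sum. This gives

$$\sum\alpha^tpx_t=\bar u\Big(s+\frac{\alpha b}{1-\alpha}\Big)-\sum\alpha^t\bar vy_t.\tag{3}$$

The last sum is called the *loss*. Identity (3) does not use the signs of the $y_t$. It also holds for feasible solutions of (0:3), with both sums ending at $T$.

**Proposition 3:**

For regular data there is a program with $\tilde w_0\ge\eta e$ and $\sum_t\|\tilde y_t-\bar y\|\le C$. Its loss is at most $C$ for all $\alpha\in[\alpha_0,1]$.

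**Proof:**

Let $\tilde x_t=\theta^t\hat x_t+(1-\theta^t)\bar x$, where $\theta=1-1/C$. For $t\ge1$ the slack is

$$\theta^t\hat w_t+(1-\theta^t)\bar w+\theta^{t-1}(1-\theta)K(\hat x_{t-1}-\bar x).$$

If $C$ is large enough, the first term dominates the third. Finally $\|\tilde y_t-\bar y\|\le C\theta^t$ and $\bar v\bar y=0$. ||

**Proposition 4:**

Let the data be regular and $\alpha_0\le\alpha<1$.

(i) If $y_t$, of any sign, solves the equations in (0:1) and $\sum\alpha^t\|y_t\|<\infty$, then

$$\|y_t-\bar y\|\le C\Big(\rho^t+\sum_\tau\rho^{|t-\tau|}\|y_{\tau,N}\|\Big).$$

(ii) If $\sum\alpha^t\|u_t\|<\infty$ and $v_t=u_t\mathbf A-\mathbf p-\alpha u_{t+1}\mathbf K$, then

$$\|u_t-\bar u\|\le C\Big((1+\|u_0\|)\rho^t+\sum_\tau\rho^{|t-\tau|}\|v_{\tau,B}\|\Big).$$

**Proof:**

On the annulus, $Q(\lambda)^{-1}=\sum_{-\infty}^\infty G_j\lambda^j$. Cauchy's estimate gives $\|G_j\|\le C\rho_0^{|j|}$.

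Put $\xi_t=y_t-\bar y$ and $\xi_{-1}=0$. Then $\mathbf A\xi_t-\mathbf K\xi_{t-1}$ equals $s-\mathbf A\bar y$ for $t=0$, and is zero afterward. On $|\lambda|=\alpha$,

$$Q(\lambda)\sum\lambda^t\xi_{t,B}=\sum\lambda^tf_t,\qquad\|f_t\|\le C\big(\mathbf 1\{t=0\}+\|\xi_{t,N}\|+\|\xi_{t-1,N}\|\big).$$

Comparing coefficients gives $\xi_{t,B}=\sum_\tau G_{t-\tau}f_\tau$, which proves (i).

Put $\pi_t=u_t-\bar u$. On the same circle,

$$\Big(\sum\lambda^t\pi_t\Big)Q(\alpha/\lambda)=\sum\lambda^tv_{t,B}-(\alpha/\lambda)\pi_0\mathbf K_B.$$

The coefficients of $Q(\alpha/\lambda)^{-1}$ are $\alpha^jG_j$, of norm at most $C\rho^{|j|}$. This proves (ii). ||

## 3. THE CLASS OF OPTIMAL SOLUTIONS

This section shows that optimal programs reach the basis $B$ in polynomial time. In all four theorems $H$ is one sufficiently large integer constant. In particular $1-1/H\ge\alpha_0$, and the proofs are given for all $\alpha\ge\alpha_0$.

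A *price sequence* is a sequence $\{u_t\}$ with

$$v_t=u_t\mathbf A-\mathbf p-\alpha u_{t+1}\mathbf K\ge0\quad\text{for all }t.$$

The slack components of $v_t$ are $u_t$, so $u_t\ge0$.

**Theorem 1:**

Let $1-1/H\le\alpha<1$. Suppose that III holds, or that I and II hold. Then (0:2) has an optimal program, and there is a price sequence such that every optimal program satisfies

(i) $v_ty_t=0$ for all $t$, and $V=u_0s+\sum_1^\infty\alpha^tu_tb$;

(ii) $y_{t,B}>0$ and $y_{t,N}=0$ for $t\ge H$;

(iii) $\|y_t-\bar y\|+\|u_t-\bar u\|\le H\exp(-t/H)$ for all $t$.

**Proof:**

For a program and a price sequence with $v_ty_t=0$ for all $t$, put

$$\xi_t=y_t-\bar y,\qquad\pi_t=u_t-\bar u,\qquad L_t=-\pi_t\mathbf A\xi_t,\qquad d_t=v_t\bar y+\bar vy_t.$$

Complementarity gives $d_t=-(v_t-\bar v)\xi_t$. Also $v_t-\bar v=\pi_t\mathbf A-\alpha\pi_{t+1}\mathbf K$ and $\mathbf A\xi_{t+1}=\mathbf K\xi_t$. These identities and (2:2) give

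$$L_t=d_t+\alpha L_{t+1},\qquad d_t\ge\big(\|y_{t,N}\|+\|v_{t,B}\|\big)/C.\tag{1}$$

*Step 1.* There is a complementary pair with

$$\sum\alpha^t(\|y_t\|+\|u_t\|)<\infty,\qquad\|u_0\|\le C,\qquad L_t\ge0\text{ for all }t.\tag{2}$$

Write the multipliers of (0:3) as $\alpha^tu_t$. The dual constraints are $v_t\ge0$ for $t<T$, and $v_T=u_T(\mathbf A-\alpha\mathbf K)-\mathbf p\ge0$. The program $\hat x$ and the constant prices $u^o$ show that both problems are feasible. Take an optimal pair.

Compare its primal part with $u^o$, and its dual part with $\hat x$. The two duality gaps are at most $C/(1-\alpha)$. They bound $\sum_{t<T}\alpha^t\|x_t\|$ and $\sum_{t<T}\alpha^t\|u_t\|$ independently of $T$.

Next compare the dual part with the program of proposition 3. The gap is at least $u_0\tilde w_0$. By (2:3) it is at most the loss of $\tilde y$. Therefore $\|u_0\|\le C$.

Put $\xi_T=y_T-\bar y/(1-\alpha)$, so that $(\mathbf A-\alpha\mathbf K)\xi_T=\mathbf K\xi_{T-1}$. Define $L_T=-\pi_T\mathbf K\xi_{T-1}$. Then (1) holds for $t<T$, and

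$$L_T=-(v_T-\bar v)\xi_T=\frac{v_T\bar y}{1-\alpha}+\bar vy_T\ge0.$$

Thus $L_t\ge0$ for $t\le T$. A diagonal subsequence as $T\to\infty$ converges to a pair that satisfies (2).

*Step 2.* Consider any complementary pair that satisfies (2). By (1),

$$\sum_{\tau\ge t}\alpha^{\tau-t}d_\tau\le L_t,\qquad L_0=-\pi_0(s-\mathbf A\bar y)\le C.$$

Define $\Phi_t=\rho^t+\sum_\tau\rho^{|t-\tau|}d_\tau$, and note that $\Phi_{t+1}\le2\Phi_t$. Proposition 4 gives constants $C_1$ and $C_2$ with

$$\|\xi_t\|+\|\pi_t\|+\|v_t-\bar v\|\le C\Phi_t,\qquad|L_t|\le C_1\Phi_t^2,\qquad\sum\alpha^t\Phi_t\le C_2.\tag{3}$$

The last bound uses $\rho/\alpha\le\sqrt\rho$.

By (2:2) and (3), there is a $\kappa=1/C$ such that $\Phi_t\le\kappa$ implies $y_{t,B}>0$ and $v_{t,N}>0$. Complementarity then gives

$$\Phi_t\le\kappa\quad\Longrightarrow\quad y_{t,B}>0,\quad y_{t,N}=0,\quad d_t=0.\tag{4}$$

Take $\kappa$ small enough that $2C_1\kappa\le(1-\rho)/2$ as well. Put

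$$a_t=\rho^t+\sum_{\tau<t}\rho^{t-\tau}d_\tau,\qquad z_t=a_t+L_t.$$

Since $\rho\le\alpha$, one has $a_t\le\Phi_t\le z_t$. If $z_t\le\kappa$, then $d_t=0$, and

$$z_{t+1}=\rho a_t+L_t/\alpha\le\rho z_t+2C_1z_t^2\le\frac{1+\rho}2\,z_t.\tag{5}$$

So once $z_t\le\kappa$, this remains true and $z_t$ decreases geometrically.

Choose an integer constant $t_1$ so large that $2C_2/t_1+C_1(2C_2/t_1)^2\le\kappa$. The second and last requirement on $\alpha_0$ is $\alpha_0^{t_1}\ge1/2$. By (3), some $t\le t_1$ has $\Phi_t\le2C_2/t_1$, and hence $z_t\le\kappa$.

It follows that $y_{t,B}>0$ and $y_{t,N}=0$ for all $t\ge t_1$. Also $\Phi_t\le2C_2$ for $t\le t_1$. Together with (3) and (5), this proves (ii) and (iii) for the pair.

*Step 3.* The prices of step 1 are now known to be bounded. Hence every $\alpha$-convergent program $y'$ has value

$$u_0s+\sum_1^\infty\alpha^tu_tb-\sum_0^\infty\alpha^tv_ty'_t.$$

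So the program of step 1 is optimal, and every optimal $y'$ is complementary to $\{u_t\}$. For the pair $(y',u)$ one has $\alpha^tL_t\to0$, so (1) gives $L_t\ge0$. Step 2 therefore applies to $y'$ also. ||

Let $F=\mathbf K_B\mathbf A_B^{-1}$, and let $Z=\{r:F^jr\to0\}$ be its stable subspace. Neither depends on $\alpha$. Consider the finite linear program

$$\begin{aligned}\text{maximize }\ &\sum_0^{T-1}\alpha^tpx_t+\alpha^T\bar uKx_{T-1}+\frac{\alpha^T\bar ub}{1-\alpha}\\ \text{subject to }\ &(0{:}1)\text{ for }t<T,\qquad r=K(x_{T-1}-\bar x)\in Z.\end{aligned}\tag{6}$$

Extend each feasible solution of (6) by

$$y_{T+j,N}=0,\qquad y_{T+j,B}=\bar y_B+\mathbf A_B^{-1}F^jr\qquad(j\ge0).\tag{7}$$

**Theorem 2:**

Under the hypotheses of theorem 1, let $T\ge H$. Then (6) has optimal value $V$. The optimal programs of (0:2) are exactly the extensions (7) of the optimal solutions of (6).

**Proof:**

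An extension is bounded and solves the equations in (0:1), although its tail might have negative entries. Its loss is $\sum_{t<T}\alpha^t\bar vy_t$. By (2:3) and the first $T$ constraints, its value equals the objective in (6).

By theorem 1, every optimal program $y$ is such an extension. Thus the value of (6) is at least $V$.

Conversely, let $y'$ be an extension with value at least $V$. For $t\ge T$ the entries of $y_{t,B}$ are bounded away from zero. So $(1-\varepsilon)y+\varepsilon y'$ is a program for small $\varepsilon>0$, and it must be optimal. Hence $y'$ has value exactly $V$. Step 2 above shows that $y'_{t,N}=0$ for $t\ge t_1$.

The loss of $y'$ is at most $C$ by proposition 3, and $\alpha^{t_1}\ge1/2$. Therefore $\sum_{t<t_1}\|y'_{t,N}\|\le C$. Proposition 4(i) gives $\|y'_t-\bar y\|\le C\rho^{t-t_1}$. For $t\ge H$ this is smaller than every entry of $\bar y_B$. So $y'$ is nonnegative, and it is an optimal program. ||

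## 4. FINITE HORIZON APPROXIMATIONS

This section returns to problem (0:3), which uses neither the equilibrium nor the subspace $Z$.

**Theorem 3:**

(i) Suppose III holds. Then for every $\alpha\in(0,1)$ and every $T\ge1$,

$$0\le V^T-V\le H\exp(-T/H).$$

(ii) Suppose I and II hold and $1-1/H\le\alpha<1$. Then for every $T\ge1$,

$$0\le V^T-V\le\frac{H\exp(-T/H)}{1-\alpha}.$$

**Proof:**

First let $\alpha\ge\alpha_0$. The prices of theorem 1, with $\pi_t=u_t-\bar u$, will be changed into a feasible solution of the dual of (0:3). That dual has objective

$$u_0's+\sum_1^{T-1}\alpha^tu_t'b+\frac{\alpha^Tu_T'b}{1-\alpha}.$$

Under III, put $\varepsilon=M\|\pi_T\|/\eta$. Let $u'_t=u_t+\varepsilon q$ for $t<T$, and let $u'_T=\bar u$. The reduced costs are

$$v_t+\varepsilon q(\mathbf A-\alpha\mathbf K)\quad(t<T-1),\qquad v_{T-1}+\varepsilon q\mathbf A+\alpha\pi_T\mathbf K,\qquad\bar v.$$

They are nonnegative by proposition 1(i) and (2:2). The dual objective exceeds $V$ by at most

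$$MT\varepsilon+M\sum_{t\ge T}\|\pi_t\|\le CT\exp(-T/C).$$

This proves (i) for $\alpha\ge\alpha_0$.

Under I and II, put $\varepsilon=\min(1,C\|\pi_T\|)$. Let $u_t'=(1-\varepsilon)u_t+\varepsilon u^o$ for $t<T$, and let $u'_T=(1-\varepsilon)\bar u+\varepsilon u^o$. The only new term in the reduced costs is $(1-\varepsilon)\alpha\pi_T\mathbf K$, in period $T-1$. It is absorbed by the margin of $u^o$. The objective exceeds $V$ by at most $C\varepsilon/(1-\alpha)+M\sum_{t\ge T}\|\pi_t\|$. This proves (ii).

It remains to treat $\alpha\le\alpha_0$ under III. Now $1/(1-\alpha)$ is at most a constant. Problem (0:3) and its dual are feasible, because of $\hat x$ and $u^o$. Let $x_0,\dots,x_T$ be optimal. Then $\|x_t\|\le R_1$ for $t<T$, and

$$px_T\le u^o\Big(\frac b{1-\alpha}+Kx_{T-1}\Big)\le C.$$

Put $\theta=1-\eta/(2MR_1)$ and $\theta_t=\theta^{T-1-t}$. Define

$$x'_t=(1-\theta_t)x_t+\theta_t\hat x_t\quad(t<T),\qquad x'_t=\hat x_t\quad(t\ge T).$$

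For $1\le t<T$ the slack is

$$(1-\theta_t)w_t+\theta_t\hat w_t+\theta_t(1-\theta)K(x_{t-1}-\hat x_{t-1})\ge0.$$

Since $x'_{T-1}=\hat x_{T-1}$, the sequence $x'$ is a program. With $\beta=\max(\alpha_0,\theta)=1-1/C$, its value falls short of $V^T$ by at most

$$C\sum_{t<T}\alpha^t\theta_t+C\alpha^T\le CT\beta^{T-1}.\qquad||$$

Thus under III one linear program with $\lceil H\log(H/\varepsilon)\rceil$ periods determines $V$ to within $\varepsilon\in(0,1)$, whatever the discount factor.

## 5. PROGRAMS WITHOUT DISCOUNTING

Let $U^T$ be the maximum of $\sum_0^{T-1}px_t$ subject to the first $T$ constraints of (0:1). In this section $\bar u$ and $\bar v$ are taken at $\alpha=1$.

**Theorem 4:**

Suppose III holds.

(i) Every optimal solution has $y_{t,B}>0$ and $y_{t,N}=0$ for $H\le t\le T-H$.

(ii) There is a number $h$ with $|U^T-Tp\bar x-h|\le H\exp(-T/H)$ for all $T\ge1$.

Consequently, if $T\ge T'\ge H\log(2H/\varepsilon)$ and $0<\varepsilon<1$, then $U^{T'}+(T-T')p\bar x$ is within $\varepsilon$ of $U^T$.

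**Proof:**

Take any optimal solution and an optimal dual solution, with $u_T=0$. Every feasible solution has value

$$\bar us+(T-1)\bar ub-\bar uKx_{T-1}-\sum_{t<T}\bar vy_t,$$

and has $\|x_{T-1}\|\le R_1$. So $U^T$ exceeds the $T$ period value of $\tilde y$ by at most $C$. As before, this gives $\|u_0\|\le C$.

Use the notation of theorem 1, with $L_T=-\pi_T\mathbf K\xi_{T-1}$. Then $|L_0|,|L_T|\le C$, and (3:1) gives $\sum_{t<T}d_t\le C$.

Extend $\xi_0,\dots,\xi_{T-1}$ and $\pi_0,\dots,\pi_T$ by zeros, and repeat the proof of proposition 4 on the unit circle. Each equation acquires one more source term, at time $T$, of norm at most $C$. Hence (3:3) and (3:4) hold for $t<T$, with $\alpha=1$, new constants, and

$$\Phi_t=\rho^t+\rho^{T-t}+\sum_{\tau<T}\rho^{|t-\tau|}d_\tau.$$

Let $t_2$ be a large integer constant, and let $T\ge2t_2$. Since $\sum_{t<T}\Phi_t\le C$, there are times $t'<t_2$ and $t''\in[T-t_2,T)$ at which $\Phi\le C/t_2$. Then

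$$\sum_{t'\le\tau<t''}d_\tau=L_{t'}-L_{t''}\le C/t_2^2.$$

For $t'\le t\le t''$ it follows that $\Phi_t\le\Phi_{t'}+\Phi_{t''}+C/t_2^2\le\kappa$. By (3:4), this proves (i), and $d_t=0$ on that interval.

Near $t=T/2$, therefore, $\|x_t-\bar x\|\le\gamma$, where $\gamma=C\exp(-T/C)$. Insert one period with decision $\bar x$ there, or delete one period there. The value changes by $p\bar x$ or $-p\bar x$, up to $C\gamma$, and no constraint is violated by more than $C\gamma$. Mixing with $\hat x$ at weight $C\gamma$ restores feasibility, at a cost of at most $CT\gamma$.

Insertion in the $T$ period solution and deletion in the $T+1$ period solution give

$$|U^{T+1}-U^T-p\bar x|\le CT\exp(-T/C).$$

For $T$ below a constant this also holds, because $|U^T|\le CT$. Summing over $T$ proves (ii). ||

The next example shows that $H$ must grow at least linearly in $1/\sigma$.

**Example 1:**

Let $\sigma\le1/100$, and let the unperturbed data be

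$$A=\binom11,\qquad K=\binom10,\qquad b=\binom01,\qquad s=\binom{1/2}1,\qquad p=1.$$

With a positive probability that does not depend on $\sigma$, one has $b_1\in[10\sigma,11\sigma]$ and all other entries move by at most $\sigma$. Then III holds with $q=(0,1)$. In the static problem the second row is tight, and its slack is nonbasic.

Every program has $x_0\le0.52$, and $x_t\le x_{t-1}+14\sigma$ as long as $x_{t-1}\le1$. So $x_t\le0.9$, and the second slack is positive, for all $t\le1/(40\sigma)$. No program enters the basis $B$ before that time. Thus for small fixed $\delta$, theorem 1 requires $H\ge1/(40\sigma)$.

Three limitations should be noted. The exponent in $H$ is large, and no attempt has been made to reduce it. The perturbation does not preserve zero entries, or equalities written as pairs of inequalities. When III fails and $\alpha<1-1/H$, the theorems give no rate.

## 6. APPENDIX

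The two lemmas below are used in propositions 1 and 2.

**Lemma 1:**

Let $X$ be a vector of independent normal variables with standard deviations at least $\sigma$. For every Borel set $\mathcal A$ and every vector $g$,

$$|P\{X\in\mathcal A\}-P\{X+g\in\mathcal A\}|\le\|g\|/\sigma.$$

In particular, if $X+g\in\mathcal A$ implies $X\in\mathcal A$, then $P\{X\in\mathcal A,\ X+g\notin\mathcal A\}\le\|g\|/\sigma$.

**Proof:**

Shift one coordinate at a time. Shifting a normal variable by $g_i$ changes its law by at most $|g_i|/(\sigma\sqrt{2\pi})$ in total variation. ||

**Lemma 2:**

Let $S$ be a real $r\times r$ matrix of independent normal variables, with arbitrary means and standard deviations at least $\sigma$, where $\sigma\le1$. Let $D$ be a fixed real matrix with $\|D\|\le\Omega$, where $\Omega\ge1$, and let $0<\delta<1$. With probability at least $1-\delta$,

$$\sup_{|\omega|\le\Omega}\|(S+i\omega D)^{-1}\|$$

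is bounded by a fixed polynomial in $r$, $\Omega$, $1/\sigma$ and $1/\delta$.

**Proof:**

The first step is the distance argument for small singular values; compare [12]. Related control of the resolvent along lines is used in [1].

Fix a complex $\zeta$, and let $\varphi(\zeta)$ be an entry in row $j$ of $(S+\zeta D)^{-1}$. Let $\nu$ be a complex vector of Euclidean length one that is orthogonal to all columns of $S+\zeta D$ other than column $j$. Then $1/|\varphi(\zeta)|$ is at least the modulus of the inner product of $\nu$ with column $j$.

Given the other columns, either the real or the imaginary part of this inner product is normal with standard deviation at least $\sigma/\sqrt2$. Therefore $P\{|\varphi(\zeta)|>t\}\le2/(\sigma t)$, and

$$E|\varphi(\zeta)|^{1/2}\le3/\sqrt\sigma.\tag{1}$$

Almost surely $\det(S+\zeta D)$ has at most $r$ roots. Let $f(\tau)$ be the probability that some root has $|\operatorname{Re}\zeta-\tau|\le\gamma$. Then $\int f(\tau)\,d\tau\le2r\gamma$.

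Replacing $S$ by $S+\tau D$ shifts all the roots by $-\tau$. By lemma 1, $f(\tau)\ge f(0)-|\tau|\Omega/\sigma$. Integration over $|\tau|\le\tau_0$ gives

$$f(0)\le r\gamma/\tau_0+\tau_0\Omega/\sigma.$$

Choose $\tau_0=\delta\sigma/(4\Omega)$ and $\gamma=\delta\tau_0/(4r)$. With probability at least $1-\delta/2$, no root lies in the strip $|\operatorname{Re}\zeta|\le\gamma$.

The rectangle $|\operatorname{Re}\zeta|\le\gamma$, $|\operatorname{Im}\zeta|\le\Omega+\gamma$ has area at most $8\Omega$. By (1) and Markov's inequality, with probability at least $1-\delta/2$ the integral of $|\varphi|^{1/2}$ over this rectangle is at most $48r^2\Omega/(\delta\sqrt\sigma)$ for every entry $\varphi$.

When both events occur, each $\varphi$ is holomorphic on the strip, so $|\varphi|^{1/2}$ is subharmonic there. The mean value inequality on the disk of radius $\gamma$ about $i\omega$ gives

$$|\varphi(i\omega)|^{1/2}\le\frac{48r^2\Omega}{\pi\gamma^2\delta\sqrt\sigma}\qquad(|\omega|\le\Omega).\qquad||$$
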